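# On the sharp bias and the singular minimizers of the Gaussian-kernelized entropy in mean-field optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Particle approximations of the Fisher–Rao gradient flow smooth the entropy with a kernel of bandwidth $\varepsilon$. Lazić, Liu and Majka proved that minimizers of the resulting energy converge weakly, along subsequences, to minimizers of the original one. We determine how far this can be strengthened for the Gaussian kernel.

On the flat torus, for convex objectives with Lipschitz data, the $\mathcal W_2$ bias is $O(\varepsilon/\sqrt{\log(1/\varepsilon)})$. We construct targets of any finite smoothness that attain this order along a sequence of bandwidths. For Gevrey data of exponent $\alpha<1$, the order $\varepsilon^{2/(2-\alpha)}$ is sharp in the same sense.

We also find an obstruction that no smoothness removes. If the objective depends on finitely many bounded features, then every non-uniform local minimizer, on the torus or on $\mathbb R^d$, is supported on a Lebesgue-null set, and the bias is at least $c\varepsilon^2$ for every non-uniform target. For convex objectives of this form with analytic data on the torus, this bound is attained. Finally, an example shows that $\mathcal W_2$ propagation of chaos for positions and weights cannot be uniform in time.

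## 1 INTRODUCTION

Entropic mean-field optimization asks for the minimizer $m^*$ of

$$V^\sigma(m)=F(m)+\sigma\operatorname{KL}(m|\pi),\qquad m\in\mathcal P(\mathcal X),\tag{1}$$

where $\sigma>0$ and $\pi\propto e^{-U}$ is a reference probability density. Sampling corresponds to $F=0$. In the training of wide two-layer networks, $F$ is the risk.

The Fisher–Rao gradient flow approaches (1) by reweighting mass. Since the entropy of an empirical measure is infinite, a particle implementation has to modify the energy. A standard choice (Carrillo et al., 2019; Lu et al., 2023) is

$$V^\sigma_\varepsilon(m)=F(m)+\sigma\int\log\frac{K_\varepsilon*m}{\pi}\,dm,\qquad K_\varepsilon=\xi_\varepsilon*\xi_\varepsilon.\tag{2}$$

Of the four kernelizations compared by Lazić et al. (2026), this is the one that keeps the gradient structure and also reduces to finite sums over particles.

Lazić et al. study the particle approximation on finite time intervals. They connect (2) with (1) by showing that minimizers $m_\varepsilon$ of (2) have weak-* limit points that minimize (1) (their Theorems 3.3 and C.1). They leave the quantitative error analysis open. Such an analysis must account for the distance between $m_\varepsilon$ and $m^*$, which remains even when (2) is minimized exactly. We ask in which topologies this distance tends to zero, and how fast.

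Two answers suggest themselves. For $F=0$, Lu et al. (2023) proved an $O(\varepsilon)$ bound in $\mathcal W_2$ and reported numerical evidence that it is optimal. On the other hand, every smooth positive density $m$ on the torus satisfies

$$V^\sigma(m)-V^\sigma_\varepsilon(m)=\sigma\operatorname{KL}(m|K_\varepsilon*m)=O(\varepsilon^4),$$

which points to a bias of order $\varepsilon^4$. For the Gaussian kernel on the torus, we show that neither is the true order.

### 1.1 Contributions

- In Section 2.2, for convex $F$ on the torus, we prove the rate $\varepsilon/\sqrt{\log(1/\varepsilon)}$ for Lipschitz data and $\varepsilon^{2/(2-\alpha)}$ for Gevrey data. We construct targets that attain these rates along sequences of bandwidths.
- In Section 2.3, for $F$ depending on finitely many bounded features, we prove that all non-uniform local minimizers are singular. We also prove the lower bound $c\varepsilon^2$ for each individual non-uniform target, both on the torus and on $\mathbb R^d$.
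- In Section 3, we give an example in which the weights of the kernelized flow degenerate. It rules out a time-uniform version of propagation of chaos on the lifted space.

## 2 MAIN RESULTS

### 2.1 Preliminaries

Unless stated otherwise, $\mathcal X=\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, and densities are taken with respect to normalized Lebesgue measure. Lazić et al. state their compact result for subsets of $\mathbb R^d$. We use the torus to exclude boundary effects.

Throughout, $\xi_\varepsilon$ is the density of $\mathcal N(0,\varepsilon^2I)$, periodized on $\mathbb T^d$. With $\hat m(k)=\int e^{-ik\cdot x}m(dx)$, this gives $\hat K_\varepsilon(k)=e^{-\varepsilon^2|k|^2}$. We write $F'$ for the flat derivative of $F$.

The upper bounds use the regularity conditions of Lazić et al., together with convexity.

**Assumption 1.** The potential $U$ is Lipschitz. The functional $F$ is convex, $F'$ is bounded, and

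$$|F'(m,x)-F'(m',y)|\le L_F\big(\mathcal W_2(m,m')+|x-y|\big).$$

In this case (1) has a unique minimizer $m^*$, which satisfies $m^*\propto\pi e^{-F'(m^*,\cdot)/\sigma}$ (see Hu et al., 2021; Chizat, 2022). The universal lower bound uses a different condition.

**Assumption 2.** The potential $U$ is continuous, with at most quadratic growth if $\mathcal X=\mathbb R^d$. Moreover,

$$F(m)=G\Big(\int\varphi_1\,dm,\dots,\int\varphi_J\,dm\Big)$$

for bounded measurable real functions $\varphi_i$ and an arbitrary $G:\mathbb R^J\to\mathbb R$.

Both assumptions hold for $F=0$ with Lipschitz $U$. They also cover two-layer networks with Lipschitz features, finitely many data points and a smooth convex loss.

A *local minimizer* of (2) always means a local minimizer in $\mathcal P_2(\mathcal X)$ for the total variation distance. This includes global minimizers and $\mathcal W_2$-local minimizers on the torus.

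The Fisher–Rao flow of (2) is $\partial_t\mu_t=-\mu_t\,a_\varepsilon(\mu_t,\cdot)$, where

$$a_\varepsilon(m,\cdot)=F'(m,\cdot)+\sigma\log\frac{K_\varepsilon*m}{\pi}+\sigma K_\varepsilon*\frac{m}{K_\varepsilon*m}-c(m)\tag{3}$$

and the constant $c(m)$ makes $\int a_\varepsilon(m,\cdot)\,dm=0$. We call $m$ *critical* if $a_\varepsilon(m,\cdot)\ge0$ everywhere. Under Assumption 1, local minimizers are critical, as one sees by differentiating along $(1-t)m+t\delta_x$.

For $\alpha\in(0,1]$ and $b>0$, we use the Gevrey norm

$$\|f\|_{\alpha,b}=\sum_{k\in\mathbb Z^d}|\hat f(k)|\,e^{b|k|^\alpha}.$$

A function is real analytic exactly when $\|f\|_{1,b}<\infty$ for some $b>0$.

### 2.2 Sharp rates for the convergence of minimizers

**Theorem 2.1.** *Let $\mathcal X=\mathbb T^d$ and suppose that Assumption 1 holds. There are $C,\varepsilon_0>0$ such that the following hold for every $\varepsilon\le\varepsilon_0$ and every critical measure $m_\varepsilon$.*

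*(i) We have*

$$\mathcal W_2(m_\varepsilon,m^*)\le \frac{C\varepsilon}{\sqrt{\log(1/\varepsilon)}}.$$

*(ii) If also $\sup_m\|U+F'(m,\cdot)/\sigma\|_{\alpha,b}<\infty$ for some $\alpha\in(0,1]$ and $b>0$, then*

$$\mathcal W_2(m_\varepsilon,m^*)\le C\varepsilon^{2/(2-\alpha)}.$$

The proof is in Appendices A and B. The next result shows that (i), and (ii) for $\alpha<1$, cannot be improved, even for sampling and even in $\mathcal W_1$.

**Theorem 2.2.** *Let $\mathcal X=\mathbb T^d$ and $F=0$. Suppose that $\omega(n)=o(n)$ and that $\omega(n)\ge2\log n$ for large $n$. There are integers $n_j\to\infty$ and a constant $c_d>0$, depending only on $d$, such that for*

$$U(x)=\sum_{j\ge1}e^{-\omega(n_j)}\cos(n_jx_1),\qquad \varepsilon_j=\frac{\sqrt{8\omega(n_j)}}{n_j},$$

*every critical measure at bandwidth $\varepsilon_j$ satisfies $\mathcal W_1(m_{\varepsilon_j},\pi)\ge c_d/n_j$.*

Two choices of $\omega$ match Theorem 2.1.

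| $\omega(n)$ | Regularity of $U$ | Order of $1/n_j$ |
|---|---|---|
| $(s+1)\log n$, for an integer $s\ge1$ | $C^s$ | $\varepsilon_j/\sqrt{\log(1/\varepsilon_j)}$ |
| $n^\alpha$, for $0<\alpha<1$ | $\Vert U\Vert_{\alpha,1/2}<\infty$ | $\varepsilon_j^{2/(2-\alpha)}$ |

In particular, no finite number of derivatives improves on the Lipschitz rate. The reason is that the kernelized entropy resists oscillations of frequency $n$ only with a strength of about $e^{-\varepsilon^2n^2}$. A larger Fourier coefficient of $U$ therefore produces an oscillation of order one in $m_\varepsilon$. The proof is in Appendix C.

### 2.3 Singularity of minimizers and a universal lower bound

The targets in Theorem 2.2 are specially constructed. The following obstruction applies to all of them and to every other non-uniform target.

**Theorem 2.3.** *Let $\mathcal X=\mathbb T^d$ or $\mathbb R^d$, and suppose that Assumption 2 holds.*

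*(i) For $0<\varepsilon\le1$, every local minimizer of $V_\varepsilon^\sigma$, other than the uniform measure on $\mathbb T^d$, has Lebesgue-null support. If $d=1$, its support is locally finite.*

*(ii) Let $m^*\in\mathcal P_2(\mathcal X)$ be any absolutely continuous measure, assumed non-uniform if $\mathcal X=\mathbb T^d$. There is $c>0$ such that, for every $0<\varepsilon\le1$ and every local minimizer $m_\varepsilon$,*

$$\mathcal W_1(m_\varepsilon,m^*)\ge c\,\varepsilon^2.$$

Apart from the uniform exception, $m_\varepsilon$ and $m^*$ are thus at maximal total variation and Fisher–Rao distance, and both relative entropies between them are infinite. Weak-* convergence cannot be upgraded to any of these notions, even for $F=0$ and a standard Gaussian $\pi$ on $\mathbb R^d$. When $F=0$, the uniform measure is critical only if $U$ is constant.

**Corollary 2.4.** *Let $\mathcal X=\mathbb T^d$. Suppose that Assumptions 1 and 2 hold, that the condition of Theorem 2.1(ii) holds with $\alpha=1$, and that the minimizer $m^*$ of (1) is not uniform. Then, for small $\varepsilon$, every local minimizer satisfies*

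$$c\varepsilon^2\le\mathcal W_1(m_\varepsilon,m^*)\le\mathcal W_2(m_\varepsilon,m^*)\le C\varepsilon^2.$$

*If $d=1$, then $m_\varepsilon$ consists of between $c\varepsilon^{-2}$ and $C\varepsilon^{-2}$ atoms.*

The cause is a loss of convexity. Put $\rho=K_\varepsilon*m$. After multiplication by $\rho$ and normalization, the Fourier modes $l$ and $l+k$ span a plane on which the Hessian of the kernelized entropy is at most

$$\begin{pmatrix}1&z\\ \bar z&1\end{pmatrix},\qquad z=\hat\rho(k)\cosh\Big(\tfrac{\varepsilon^2}{2}\big(|l+k|^2-|l|^2\big)\Big).$$

If $\hat m(k)\ne0$ for some $k\ne0$, this matrix has a negative eigenvalue for suitable $l$ of order $\varepsilon^{-2}$. A local minimizer must have a support too thin to carry such perturbations. Appendix D makes this quantitative.

### 2.4 Discussion of related results in the literature

The regularized entropy in (2) and its $\Gamma$-convergence come from Carrillo et al. (2019). We use their observation that $\log(K_\varepsilon*m)\ge\xi_\varepsilon*\log(\xi_\varepsilon*m)$.

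The closest quantitative result we know is the $O(\varepsilon)$ bound for global minimizers with $F=0$ in Lu et al. (2023, Theorem 4.2). On the torus, Theorem 2.1 replaces it by a sharp $o(\varepsilon)$ bound, which also covers convex $F$ and all critical measures. Agazzi et al. (2026) obtain a sharp second-order rate in the bandwidth for a different problem, a non-variational approximation of the heat flow with a singular kernel.

Singular optimizers are known in other settings. Smith (1971) used analyticity to prove discreteness of optimal inputs for the amplitude-constrained Gaussian channel, and Dytso et al. (2020) bounded their number of atoms. Appendix E follows Smith's line of argument. Gyllenberg and Meszéna (2005) showed that continuous equilibria of competition models are destroyed by small perturbations, which is the phenomenon quantified in Theorem 2.2.

First-order conditions cannot give Theorem 2.3, because every smooth positive density on $\mathbb T^d$ is critical for a suitable $U$. We therefore use second variations, as Balagué et al. (2013), Carrillo et al. (2017) and Bilyk et al. (2021) do for pair interaction energies. There, negative directions come from the kernel. Here the kernel is positive definite, and they come from the non-uniformity of the measure. The polynomial inequality in Appendix D follows an idea of Yomdin (2011).

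Our constants depend on the dimension. We do not prove upper bounds on $\mathbb R^d$ or treat non-Gaussian kernels.

## 3 CONSEQUENCES FOR THE FISHER–RAO FLOW

Under Assumption 1, suppose that the flow (3) starts from a measure of full support and converges weakly to $m$. Then $m$ is critical, since otherwise the mass of some ball would grow exponentially. Theorems 2.1 and 2.2 therefore describe the limit of every such trajectory.

Concentration also limits propagation of chaos. Write $\mu_t=w_t\mu_0$ with $w_0=1$, and let $\nu_t$ be the law of $(X,w_t(X))$ for $X\sim\mu_0$. Theorem 2.10 of Lazić et al. compares this lifted law, on a finite time interval, with the empirical measure $\tilde\nu_t^N$ of $N$ positions and nonnegative weights that sum to $N$. The restriction to finite intervals cannot be removed.

**Proposition 3.1.** *Let $\mathcal X=\mathbb T^d$ and $F=0$. Let $U$ be a non-constant trigonometric polynomial and let $\mu_0$ be absolutely continuous. For every $\varepsilon>0$, every $N$ and every realization of the particles, as $t\to\infty$,*

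$$\sup_O|\mu_t(O)-\pi(O)|\to1,\qquad \mathcal W_2(\tilde\nu^N_t,\nu_t)\to\infty.$$

The proof is in Appendix E. The proposition gives no speed of concentration, and it does not exclude time-uniform estimates for the projected measures.

---

# Appendix

We write $Sf=\xi_\varepsilon*f$ and $K=S^2$. Both are symmetric Markov operators. In Appendices A–C, the space is $\mathbb T^d$ and $\varepsilon$ is small.

## A THE UPPER BOUND FOR LIPSCHITZ DATA

### A.1 Reduction to a fixed target

If $f,g$ are probability densities and $g\ge c_0>0$, then (Peyre, 2018)

$$\mathcal W_2(f,g)^2\le\frac4{c_0}\sum_{k\ne0}\frac{|\hat f(k)-\hat g(k)|^2}{|k|^2}.\tag{4}$$

Fix an even Schwartz probability density $\chi$ on $\mathbb R^d$ whose Fourier transform is supported in the unit ball, and put $\chi_\Lambda=\Lambda^d\chi(\Lambda\,\cdot)$. Convolution with $\chi_\Lambda$ moves a measure by at most $C/\Lambda$ in $\mathcal W_2$. Hence, for a probability measure $m$ and a probability density $p$ bounded below,

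$$\mathcal W_2(m,p)^2\le\frac C{\Lambda^2}+C\sum_{0<|k|\le\Lambda}\frac{|\hat m(k)-\hat p(k)|^2}{|k|^2}.\tag{5}$$

Let $m$ be critical. Put $r=Sm$ and $\rho=Km$, and let $p\propto\pi e^{-F'(m,\cdot)/\sigma}$ be a probability density. Then $\log p$ is $L$-Lipschitz, with $L$ independent of $m$ and $\varepsilon$. Since $\int K(m/\rho)\,dm=1$, criticality reads

$$a:=\log\frac\rho p+K\frac m\rho-1-\beta\ge0,\qquad a=0\quad m\text{-a.e.},\qquad\beta:=\int\log\frac\rho p\,dm.\tag{6}$$

**Lemma A.1.** *We have $\mathcal W_2(m,m^*)\le C\,\mathcal W_2(m,p)$.*

*Proof.* Convexity gives $\int(F'(p)-F'(m^*))\,d(p-m^*)\ge0$. The densities $p$ and $m^*$ are uniformly bounded, so

$$\begin{aligned}c\|p-m^*\|_2^2&\le\sigma\int\log\frac p{m^*}\,d(p-m^*)=\int\big(F'(m^*)-F'(m)\big)\,d(p-m^*)\\&\le\int\big(F'(p)-F'(m)\big)\,d(p-m^*)\le L_F\,\mathcal W_2(m,p)\,\|p-m^*\|_2.\end{aligned}$$

Apply (4) and the triangle inequality. ∎

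In the rest of this appendix, constants depend only on $d$ and $L$.

### A.2 Two consequences of criticality

We use the Gaussian concentration inequality

$$Ke^\psi\le\exp\big(K\psi+\varepsilon^2\operatorname{Lip}(\psi)^2\big).\tag{7}$$

**Lemma A.2.** *(a) For every probability density $q$ with Lipschitz logarithm,*

$$\int\log\frac\rho p\,dq\ge\beta+1-e^{\varepsilon^2\operatorname{Lip}(\log q)^2}.$$

*(b) If $\eta>0$ and $f$ are continuous and $Sf\ge\log(\eta p)$, then $\int\eta\,dm\le e^\beta\int e^f\,dx$.*

*Proof.* (a) Let $g=S\sqrt q$. By Cauchy–Schwarz, $(K\sqrt q)^2=(Sg)^2\le\rho\,S(g^2/r)$. Therefore

$$\int\frac{(K\sqrt q)^2}{\rho}\,dm\le\int S(g^2/r)\,dm=\int g^2\,dx\le1.$$

Jensen's inequality gives $(K\sqrt q)^2\ge e^{K\log q}$. With (7), this yields

$$\int K\frac m\rho\,dq=\int\frac{Kq}{\rho}\,dm\le e^{\varepsilon^2\operatorname{Lip}(\log q)^2}.$$

Insert this bound in $\int a\,dq\ge0$.

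(b) Put $m'=\eta m$ and $M=\int\eta\,dm$. From $\int a\,dm'=0$ and $t-1\ge\log t$,

$$\beta M=\int\Big(\log\frac\rho p+\frac{Km'}{\eta\rho}-1\Big)dm'\ge\int\log\frac{Km'}{\eta p}\,dm'.$$

Using $\log Km'\ge S\log Sm'$ and then Jensen's inequality again, we get

$$\beta M\ge\int Sm'\log\frac{Sm'}{e^f}\,dx\ge M\log\frac{M}{\int e^f\,dx}.\qquad∎$$

For $\varepsilon\le R\le1$, let $\eta_R$ be the periodization of $\exp(-\sqrt{1+|x|^2/R^2})$, normalized to be a probability density. The bounds $|\nabla\eta_R|\le\eta_R/R$ and $|\nabla^2\eta_R|\le C\eta_R/R^2$ survive periodization. Thus

$$|\nabla\log\eta_R|\le R^{-1},\qquad|\nabla^2\log\eta_R|\le CR^{-2}.\tag{8}$$

There is also $c_1=c_1(d)\in(0,1]$ such that $\hat\eta_R(k)\ge1/2$ whenever $R|k|\le c_1$.

**Lemma A.3.** *We have*

$$-C\varepsilon\le\beta\le C\varepsilon^2,\qquad C^{-1}\le r\le C,\qquad\|S(m-p)\|_2^2\le C\varepsilon.$$

*Moreover, for $\varepsilon\le R\le1$,*

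$$\eta_R*m\ge e^{\beta-C\varepsilon^2/R^2}\,\eta_R*p.\tag{9}$$

*Proof.* Lemma A.2(a) with $q=p$ gives $\beta\le C\varepsilon^2$. From $\log\rho\ge S\log r$ and $|S\log p-\log p|\le C\varepsilon$, we get $\beta\ge\operatorname{KL}(r|p)-C\varepsilon$. This proves the bounds on $\beta$ and shows that $\operatorname{KL}(r|p)\le C\varepsilon$.

Lemma A.2(a) with $q\propto\eta_R(x-\cdot)p$, followed by Jensen's inequality, gives

$$\eta_R*\rho\ge e^{\beta-C\varepsilon^2/R^2}\eta_R*p.$$

By (7) and (8), $K\eta_R\le e^{C\varepsilon^2/R^2}\eta_R$. Since $\eta_R*\rho=(K\eta_R)*m$, this proves (9).

Now apply Lemma A.2(b) with $\eta=\eta_\varepsilon(x-\cdot)$ and $f=\log(\eta p)+C$. Together with (9), it gives $c\le\eta_\varepsilon*m\le C$. Since $\xi_\varepsilon\le C\eta_\varepsilon$, we obtain $r\le C$.

The same upper bound shows that every ball of radius $\varepsilon$ has mass at most $C\varepsilon^d$. By the exponential decay of $\eta_\varepsilon$, the points at distance more than $A\varepsilon$ from $x$ then contribute at most $c/2$ to $\eta_\varepsilon*m(x)$, for a large fixed $A$. At distances up to $A\varepsilon$ we have $\xi_\varepsilon\ge c_A\eta_\varepsilon$. Hence $r\ge C^{-1}$.

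Finally, $\|r-p\|_2^2\le C\operatorname{KL}(r|p)$ because $r$ and $p$ are bounded, and $\|Sp-p\|_2\le C\varepsilon$. ∎

### A.3 Proof of Theorem 2.1(i)

Define $\Lambda$ by $e^{\varepsilon^2\Lambda^2}=\varepsilon^{-1/10}$. Then $\Lambda^{-1}=\sqrt{10}\,\varepsilon/\sqrt{\log(1/\varepsilon)}\le\varepsilon$.

**Step 1: Partial deconvolution.** Let $T$ be the function on $\mathbb R^d$ with Fourier transform $\hat\chi(k/\Lambda)e^{\varepsilon^2|k|^2/2}$. It is even, has integral one, and satisfies $ST=\chi_\Lambda$. The derivatives of $\hat\chi(k)e^{\varepsilon^2\Lambda^2|k|^2/2}$ up to order $d+3$ are bounded by $Ce^{\varepsilon^2\Lambda^2}$. Hence

$$|T(z)|\le C\varepsilon^{-0.1}\Lambda^d(1+\Lambda|z|)^{-d-3},\qquad\int|z||T|\le C\varepsilon^{0.9},\qquad\int|z|^2|T|\le C\varepsilon^{1.9}.$$

Put $\zeta=T*\log p-\log p$, so that $\|\zeta\|_\infty\le C\varepsilon^{0.9}$.

Let $\eta=\eta_R(x-\cdot)$ and $q=\eta p/\int\eta p$. The function $\Theta(z)=\int\log p(y-z)\,q(y)\,dy$ satisfies $|\nabla^2\Theta|\le L\|\nabla q\|_1\le C/R$. Since $T$ is even, the linear term of $\Theta$ cancels, and

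$$\Big|\int\zeta\,dq\Big|=\Big|\int T(z)\big(\Theta(z)-\Theta(0)\big)dz\Big|\le\frac{C\varepsilon^{1.9}}R.$$

It follows that $\int e^\zeta dq\le1+C\varepsilon^{1.8}/R$.

**Step 2: Local mass estimates.** Take

$$f=\log(\eta p)+\zeta+C\big(\Lambda^{-1}+\varepsilon^2R^{-2}\big).$$

We have $S(\log p+\zeta)=\chi_\Lambda*\log p\ge\log p-C/\Lambda$. Together with (8), this gives $Sf\ge\log(\eta p)$ for a suitable constant. Lemma A.2(b) yields

$$\int\eta\,dm\le\exp\big(\beta+C\Lambda^{-1}+C\varepsilon^{1.8}R^{-2}\big)\int\eta p\,dx.\tag{10}$$

The same argument applies to $\eta=1$ with $R=1$, and gives $\beta\ge-C/\Lambda$. Thus $|\beta|\le C/\Lambda$. Put $h=m-p$. For $\frac{c_1}2\varepsilon^{3/4}\le R\le1$, (9) and (10) imply

$$\|\eta_R*h\|_\infty\le C\big(\Lambda^{-1}+\varepsilon^{1.8}R^{-2}\big).$$

**Step 3: Summation over frequencies.** Take $R=c_1/n$. Parseval's identity gives

$$\sum_{|k|\le n}|\hat h(k)|^2\le C\big(\Lambda^{-2}+\varepsilon^{3.6}n^4\big),\qquad1\le n\le2\varepsilon^{-3/4}.$$

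Summing over dyadic shells,

$$\sum_{0<|k|\le\varepsilon^{-3/4}}\frac{|\hat h(k)|^2}{|k|^2}\le C\big(\Lambda^{-2}+\varepsilon^{2.1}\big).$$

For the remaining frequencies, Lemma A.3 gives

$$\sum_{\varepsilon^{-3/4}<|k|\le\Lambda}\frac{|\hat h(k)|^2}{|k|^2}\le\varepsilon^{3/2}e^{\varepsilon^2\Lambda^2}\|Sh\|_2^2\le C\varepsilon^{2.4}.$$

By (5), $\mathcal W_2(m,p)\le C/\Lambda$. Lemma A.1 completes the proof. ∎

## B THE UPPER BOUND FOR GEVREY DATA

Fix $\alpha\in(0,1]$ and write $\|\cdot\|_b=\|\cdot\|_{\alpha,b}$. This norm is submultiplicative. The symbols $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ continue to denote Lebesgue norms.

Let $p=e^{-u}$ with $u$ real and $\|u\|_{4b}\le B$. The next two lemmas do not require $\int p=1$. For a small constant $\kappa\le\alpha b/2$, now define $\Lambda$ by

$$\varepsilon^2\Lambda^2=\kappa\Lambda^\alpha.$$

In these lemmas the constants $C$ are independent of $\kappa$, while the required smallness of $\varepsilon$ may depend on $\kappa$. Both are uniform over $\|u\|_{4b}\le B$.

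The truncated symbol $\gamma(k)=\varepsilon^2\min(|k|,\Lambda)^2$ satisfies

$$\gamma(k)\le\kappa|k|^\alpha,\qquad|\gamma(k+j)-\gamma(k)|\le2\varepsilon^2\Lambda\min(|j|,\Lambda)\le2\kappa|j|^\alpha.\tag{11}$$

### B.1 An almost critical density

**Lemma B.1.** *For small $\kappa$ and $\varepsilon$, there is a positive function $\bar m$ such that $\|\bar m-p\|_b\le C\varepsilon^2$, $\|1/K\bar m\|_b\le C$, and*

$$\bar a:=\log\frac{K\bar m}p+K\frac{\bar m}{K\bar m}-1\qquad\text{satisfies}\qquad\|\bar a\|_\infty\le Ce^{-\varepsilon^2\Lambda^2}.$$

*Proof.* Let $M$ be the Fourier multiplier $e^{-\gamma(k)}$. We solve the equation exactly with $M$ in place of $K$. Put $\mathcal B(f,g)=M(fM^{-1}g)$. We claim that

$$\|\mathcal B(f,g)\|_{2b}\le\|f\|_{2b}\|g\|_{2b},\qquad\|\mathcal B(f,g)-fg\|_{2b}\le\frac\kappa b\|f\|_{4b}\|g\|_{2b}.\tag{12}$$

In the first norm, $|\hat f(j)\hat g(k)|$ carries the weight $\exp(2b|k+j|^\alpha-\gamma(k+j)+\gamma(k))$. If $|k+j|\ge|k|$, this is at most $e^{2b|k|^\alpha+2b|j|^\alpha}$. Otherwise it is at most $e^{2b|k|^\alpha}$, because $t\mapsto2bt^\alpha-\varepsilon^2\min(t,\Lambda)^2$ is nondecreasing for $\kappa\le\alpha b$. The second bound follows from (11) and $e^{2\kappa|j|^\alpha}-1\le(\kappa/b)e^{2b|j|^\alpha}$.

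From $e^\gamma-1\le\varepsilon^2|k|^2e^{\kappa|k|^\alpha}$ we also have, for $b'>0$,

$$\|M^{-1}g-g\|_{b'}\le C\varepsilon^2\|g\|_{b'+b}.\tag{13}$$

On real functions with the norm $\|\cdot\|_{2b}$, consider

$$\Phi(\phi)=\phi+\mathcal B(e^{-\phi}/p,\,pe^\phi)-1.$$

By (12), the second derivative of $\Phi$ is bounded by $C$ on the unit ball. By (13), $\Phi(0)=M\big((M^{-1}p-p)/p\big)$ has norm at most $C\varepsilon^2$. Furthermore,

$$\Phi'(0)\phi=\phi-M\Big(\phi\,\frac{M^{-1}p}p\Big)+\mathcal B(1/p,\,p\phi).$$

By (12) and (13), this operator differs from $2I-M$ by at most $C(\kappa+\varepsilon^2)$. Since $\|M\|\le1$, it is invertible, with inverse of norm at most $2$.

The map $\phi\mapsto\phi-\Phi'(0)^{-1}\Phi(\phi)$ is therefore a contraction of a ball of radius $C\varepsilon^2$ about zero. Let $\phi$ be its fixed point, and set $\bar m=M^{-1}(pe^\phi)$. Then

$$\log\frac{M\bar m}p+M\frac{\bar m}{M\bar m}-1=0.$$

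By (13), $\bar m$ is within $C\varepsilon^2$ of $p$ in $\|\cdot\|_b$. So are $M\bar m$ and $K\bar m$. These three functions are thus positive, and their reciprocals are bounded in $\|\cdot\|_b$ by a Neumann series. Finally, $\|(M-K)g\|_\infty\le e^{-\varepsilon^2\Lambda^2}\|g\|_b$, which gives the bound on $\bar a$. ∎

### B.2 A stability inequality

**Lemma B.2.** *Let $A\ge1$ and suppose that $A^{-1}\le p\le A$. For small $\kappa$ and $\varepsilon$, depending also on $A$, every positive measure $\mu$ with $A^{-1}\le S\mu\le A$ satisfies*

$$\int\Big(\log\frac{K\mu}p+K\frac\mu{K\mu}-1\Big)dh\ge\frac{\|Sh\|_2^2}{32A^3}-e^{-\varepsilon^2\Lambda^2/5},\qquad h=\mu-\bar m.$$

*Proof.* Put

$$\bar r=S\bar m,\qquad\bar\rho=K\bar m,\qquad\bar s=S(\bar m/\bar\rho),\qquad v=\frac{K\mu}{\bar\rho},\qquad w=\frac{S\mu}{\bar r}.$$

Uniformly on $\mathbb T^d$, we have $\bar r,\bar\rho=p+O(\varepsilon^2)$ and $\bar s=1+O(\varepsilon^2)$.

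Let $I$ be the left side of the claimed inequality minus $\int\bar a\,dh$. With $g(t)=\log t+1-1/t$, symmetry of $K$ gives

$$I=\int g(v)\,d\mu-\int(\log v+v-1)\,d\bar m\ge\int g(v)\,d\mu-2\int\bar r\bar s\,(w-1)\,dx.$$

The function $g$ is concave and $v=S(\bar rw)/S\bar r$, so $g(v)\ge S(\bar rg(w))/\bar\rho$. Write

$$S(\mu/\bar\rho)=\bar sw+\mathcal E,\qquad\mathcal E=S(h/\bar\rho)-(\bar s/\bar r)\,Sh.$$

Since $(2A^2)^{-1}\le w\le2A^2$, we obtain

$$\begin{aligned}I&\ge\int\bar r\bar s\,(w\log w-w+1)\,dx+\int\bar rg(w)\mathcal E\,dx\\&\ge\frac{\|Sh\|_2^2}{16A^3}-C\|Sh\|_2\|\mathcal E\|_2.\end{aligned}\tag{14}$$

Let $f=1/\bar\rho$. Because $\bar s/\bar r=f+O(\varepsilon^2)$, it remains to estimate the commutator

$$\|S(fh)-fSh\|_2\le\sum_j|\hat f(j)|\Big(\sum_k|\hat\xi_\varepsilon(k+j)-\hat\xi_\varepsilon(k)|^2|\hat h(k)|^2\Big)^{1/2}.$$

If $|k|,|k+j|\le\Lambda$, then (11) bounds the difference of the multipliers by $(e^{\kappa|j|^\alpha}-1)\hat\xi_\varepsilon(k)$.

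For all other $k$, one of $\gamma(k)$ and $\gamma(k+j)$ equals $\varepsilon^2\Lambda^2$. By (11), both multipliers are then at most $e^{\kappa|j|^\alpha-\varepsilon^2\Lambda^2/2}$. Since $|\hat h|\le3A$ and $\sum_k\hat\xi_\varepsilon(k)\le C\varepsilon^{-d}$, these $k$ contribute at most $C\varepsilon^{-d}e^{\kappa|j|^\alpha-\varepsilon^2\Lambda^2/2}$ to the inner sum. Using $\|f\|_b\le C$, we conclude that

$$\|\mathcal E\|_2\le C(\kappa+\varepsilon^2)\|Sh\|_2+C\varepsilon^{-d/2}e^{-\varepsilon^2\Lambda^2/4}.$$

Insert this in (14). The first term is absorbed when $\kappa$ and $\varepsilon$ are small. For the second, note that $\|Sh\|_2\le3A$ and that $\varepsilon^2\Lambda^2$ grows like a negative power of $\varepsilon$. Its contribution and $|\int\bar a\,dh|$ are therefore together at most $e^{-\varepsilon^2\Lambda^2/5}$. ∎

### B.3 Proof of Theorem 2.1(ii)

Take $m$, $p$, $a$ and $\beta$ as in (6). After decreasing $b$, the hypothesis gives $\|\log p\|_{4b}\le B$ uniformly. By Lemma A.3, Lemma B.2 applies to $\mu=e^{-\beta}m$, with fixed $A$ and $\kappa$. Its left side equals $-\int a\,d\bar m\le0$. Hence

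$$\|S(\mu-\bar m)\|_2^2\le Ce^{-\varepsilon^2\Lambda^2/5},$$

and therefore

$$\sum_{|k|\le\Lambda/3}|e^{-\beta}\hat m(k)-\hat p(k)|^2\le Ce^{(1/9-1/5)\varepsilon^2\Lambda^2}+C\varepsilon^4\le C\varepsilon^4.$$

The term $k=0$ shows that $|\beta|\le C\varepsilon^2$, so the factor $e^{-\beta}$ can be dropped. By (5),

$$\mathcal W_2(m,p)\le C(\Lambda^{-1}+\varepsilon^2)\le C\varepsilon^{2/(2-\alpha)}.$$

Lemma A.1 completes the proof. ∎

## C CONSTRUCTION OF THE EXTREMAL TARGETS

Let $F=0$, $\theta_n=e^{-\omega(n)}$ and $\varepsilon(n)=\sqrt{8\omega(n)}/n$.

**Lemma C.1.** *There is $c_d>0$ with the following property. Let $u_0$ be a real trigonometric polynomial with $|u_0|\le1$, and let $n$ be sufficiently large depending on $u_0$ and $\omega$. Suppose that $U$ is $1$-Lipschitz, $|U|\le1$, and*

$$\|U-u_0-\theta_n\cos(nx_1)\|_\infty\le\theta_n/n.$$

*Then every critical measure $m$ at bandwidth $\varepsilon(n)$ satisfies $\mathcal W_1(m,\pi)\ge c_d/n$.*

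*Proof.* Write $\theta=\theta_n$ and $\varepsilon=\varepsilon(n)$. The $o(\cdot)$ terms below may depend on $u_0$, but are uniform in $U$ and $m$. Since $\omega(n)=o(n)$, for every fixed $c>0$ we have

$$e^{-\varepsilon^2n^2/4}=\theta^2,\qquad e^{-cn}=o(\theta),\qquad e^{-c/\varepsilon^2}=o(\theta).\tag{15}$$

Let $\mu=e^{-\beta}\big(\int e^{-U}\big)m$. Then (6) becomes

$$a=\log K\mu+U+K\frac{\mu}{K\mu}-1\ge0,\qquad\int a\,d\mu=0.$$

By Lemma A.3, $A^{-1}\le S\mu\le A$ for some $A\ge e$ depending only on $d$.

Apply Lemmas B.1 and B.2 with $p=e^{-u_0}$ and $\alpha=b=1$. Here $\varepsilon^2\Lambda^2=\kappa^2/\varepsilon^2$, so their exponential errors are $o(\theta)$. Put $h=\mu-\bar m$ and $Y=|\int\cos(nx_1)\,dh|$. The integrand in Lemma B.2 is $a-(U-u_0)$, so

$$\int a\,d\bar m+\frac{\|Sh\|_2^2}{32A^3}\le\theta Y+o(\theta).\tag{16}$$

With $\bar\rho=K\bar m$, subtracting the formulas for $a$ and $\bar a$ gives

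$$U-u_0=a-\bar a-\log\Big(1+\frac{Kh}{\bar\rho}\Big)-K\Big(\frac\mu{K\mu}-\frac{\bar m}{\bar\rho}\Big).$$

We compare Fourier coefficients at $(n,0,\dots,0)$. On the left we get $\theta/2+o(\theta)$. On the right:

- The coefficient of $a$ has modulus at most $\|a\|_1\le2A\int a\,d\bar m$.
- The coefficients of $\bar a$ and of the last term are $o(\theta)$, by (15).
- The logarithm differs from $Kh/\bar\rho$ by at most $C_A|Kh|^2$, whose integral is at most $C_A\|Sh\|_2^2$.
- The Fourier coefficients of $1/\bar\rho$ are summable with weight $e^{|j|}$. Splitting at $|j|=n/2$ bounds the coefficient of $Kh/\bar\rho$ by $C_{u_0}(e^{-n/2}+e^{-\varepsilon^2n^2/4})=o(\theta)$.

With (16), this gives $\theta/2\le C_d\,\theta Y+o(\theta)$. Hence $Y\ge1/(4C_d)$ for large $n$.

Both $\int\cos(nx_1)\,d\bar m$ and $\int\cos(nx_1)\,d\pi$ tend to zero, the latter because $\pi$ is uniformly Lipschitz. The mass of $\mu$ is at most $A$. Thus $|\int\cos(nx_1)\,d(m-\pi)|\ge c_d$. The test function is $n$-Lipschitz, which proves the claim. ∎

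*Proof of Theorem 2.2.* Choose $n_j\ge2^j$ recursively. Take $n_j$ large enough for Lemma C.1 with $u_0=\sum_{i<j}\theta_{n_i}\cos(n_ix_1)$, and so large that

$$\theta_{n_j}\le n_j^{-2},\qquad\theta_{n_j}\le2^{-j}\min_{i<j}\frac{\theta_{n_i}}{n_i}.$$

Then $\sum_jn_j\theta_{n_j}\le1$, so $U$ and its partial sums are $1$-Lipschitz and bounded by one. The terms after the $j$-th sum to at most $\theta_{n_j}/n_j$. Lemma C.1 therefore applies to $U$ at every $n_j$. ∎

## D SINGULARITY OF LOCAL MINIMIZERS

Let $0<\varepsilon\le1$, let $m$ be a local minimizer, and put $\rho=Km$ and $n=J+2$. The functions $K_\varepsilon$ and $\rho$ extend to entire functions bounded by $C\varepsilon^{-d}e^{|\operatorname{Im}z|^2/(2\varepsilon^2)}$. Hence

$$H(z,w):=K_\varepsilon(z-w)\big(\rho(z)+\rho(w)\big)\qquad\text{satisfies}\qquad|H(z,w)|\le e^{C(1+|z|^2+|w|^2)/\varepsilon^2}.\tag{17}$$

For compactly supported complex measures on $\mathbb C^d$, define the Hermitian form

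$$Q(\lambda,\lambda')=\iint H(z,\bar w)\,\lambda(dz)\,\overline{\lambda'}(dw).$$

In the periodic case, we identify $\operatorname{supp}m$ with its lift to $[0,2\pi]^d$.

### D.1 The second-order condition

**Lemma D.1.** *There are no complex measures $\nu_1,\dots,\nu_n$, compactly supported in $\operatorname{supp}m$, for which the matrix $(Q(\nu_i,\nu_j))$ is negative definite.*

*Proof.* Suppose there are. Approximate each $\nu_i$ by finitely many atoms in $\operatorname{supp}m$, and replace each Dirac mass by the normalized restriction of $m$ to a small ball. Since $H$ is continuous, we may assume that $\nu_i=g_im$ with $g_i$ bounded and compactly supported.

As $n=J+2$, some nontrivial linear combination $\nu$ satisfies

$$\int\rho\,d\nu=0,\qquad\int\varphi_i\rho\,d\nu=0\quad(1\le i\le J),\qquad Q(\nu,\nu)<0.$$

On real points $H$ is real and symmetric. Passing to the real or imaginary part, we may take $\nu$ real.

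Put $h=\rho\nu$. It has a bounded density with respect to $m$, so $m+th\in\mathcal P_2$ for small $|t|$, and $Kh/\rho$ is bounded. Along this line, $F$ is constant and $\int U\,d(m+th)$ is affine. Therefore

$$\frac1\sigma\frac{d^2}{dt^2}V_\varepsilon^\sigma(m+th)\Big|_{t=0}=2\int\frac{Kh}\rho\,dh-\int\Big(\frac{Kh}\rho\Big)^2dm\le Q(\nu,\nu)<0.$$

This contradicts local minimality. ∎

### D.2 Negative directions

We impose one of the following conditions, with $B_R$ denoting the closed centred ball in $\mathbb R^d$.

- On $\mathbb T^d$: $|\hat m(k)|\ge\theta>0$ for some $k\ne0$. We set $Z=\operatorname{supp}m$.
- On $\mathbb R^d$: $m(B_R)\ge1/2$. We set $Z=\operatorname{supp}m\cap B_{R+1}$.

Constants may depend on $d$, $J$, and $(k,\theta)$ or $R$. They do not depend otherwise on $m$ or on $\varepsilon$.

**Lemma D.2.** *There are a constant $A$ and complex measures $\lambda_1,\dots,\lambda_n$ on $\{z\in\mathbb C^d:|z|\le A\}$, of total variation at most $e^{A/\varepsilon^2}$, such that*

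$$Q(\lambda_i,\lambda_i)\le-1,\qquad|Q(\lambda_i,\lambda_j)|\le\frac1{4n}\quad(i\ne j).$$

*Proof on the torus.* Let $f_l=(2\hat K_\varepsilon(l))^{-1/2}e^{il\cdot x}dx$. Direct integration gives

$$Q(f_l,f_{l'})=\hat\rho(l'-l)\cosh\Big(\tfrac{\varepsilon^2}2\big(|l|^2-|l'|^2\big)\Big).$$

Set $j_i=8^i\lceil A_0/\varepsilon^2\rceil$ for $1\le i\le n$, and consider the pairs of frequencies $\{j_ik,(j_i+1)k\}$.

Within a pair, the diagonal entries equal one. The off-diagonal entry has modulus at least $\theta e^{-|k|^2}\cosh A_0$, which is at least $2$ for large $A_0$. Let $\lambda_i$ be the combination given by a unit eigenvector with eigenvalue at most $-1$.

Frequencies from different pairs satisfy $l=tl'$ with $0<t\le1/4$, after ordering. Since $|\hat\rho|\le\hat K_\varepsilon$,

$$|Q(f_l,f_{l'})|\le e^{-\varepsilon^2|l'|^2((1-t)^2-1/2)}\le e^{-A_0^2/16}.$$

A large $A_0$ gives the off-diagonal bound. All frequencies are $O(\varepsilon^{-2})$, which gives the bound on total variation.

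*Proof on $\mathbb R^d$.* Fix $s\ge1$ with $6e^{-s^2/4}\le1/(4n)$. We claim that, for some $A$, there are points $z_1,\dots,z_n\in\mathbb C^d$ with

$$|z_i|\le A,\qquad|z_i-z_j|\ge s\quad(i\ne j),\qquad|\rho(z_i)+2|<1.$$

Suppose not. Then there are densities $\rho_j=K_{\varepsilon_j}*m_j$, with $\varepsilon_j\le1$ and $m_j(B_R)\ge1/2$, such that $\{|z|\le j:|\rho_j+2|<1\}$ is covered by $n-1$ balls of radius $s$. Along a subsequence, each centre converges or tends to infinity. So there is an exterior domain $\Omega=\{|z|>R'\}$ on each compact subset of which $|\rho_j+2|\ge1$ for large $j$.

By Montel's theorem, a subsequence of $1/(\rho_j+2)$ converges locally uniformly on $\Omega$. The limit is not identically zero, because $\int_{\mathbb R^d}\rho_j=1$. By Hurwitz's theorem it has no zeros. Hence $\rho_j$ converges locally uniformly on $\Omega$, and then on $\mathbb C^d$ by the maximum principle.

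The limit $f$ is entire and satisfies $|f+2|\ge1$ on $\Omega$. By the Casorati–Weierstrass theorem, it is a polynomial in the first variable when the others are fixed. It is also integrable on $\mathbb R^d$, so it vanishes there. This is impossible, because all the $\rho_j$ give mass at least $1/4$ to one fixed ball. The claim follows.

Now take $\lambda_i=K_\varepsilon(z_i-\bar z_i)^{-1/2}\delta_{z_i}$, whose mass is bounded by a constant. Then $Q(\lambda_i,\lambda_i)=2\operatorname{Re}\rho(z_i)<-2$. For $i\ne j$, the explicit Gaussian gives

$$|Q(\lambda_i,\lambda_j)|\le6e^{-|z_i-z_j|^2/(4\varepsilon^2)}\le\frac1{4n}.\qquad∎$$

### D.3 Transferring the negative directions to the support

We use two results about a nonzero real polynomial $P$ of degree at most $D$ and a fixed ball $B\subset\mathbb R^d$.

- For $0<\ell\le1/D$, the points of $B$ within distance $\ell$ of $\{P=0\}$ have volume at most $C_BD\ell$ (Wongkew, 1993).
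- For measurable $E\subset B$ with $|E|>0$, we have $\sup_B|P|\le(4d|B|/|E|)^D\sup_E|P|$ (Brudnyi and Ganzburg, 1973).

**Proposition D.3.** *For every $\delta>0$ there is $c>0$ such that the $c\varepsilon^2$-neighbourhood of $Z$ has volume less than $\delta$. If $d=1$, then $\#Z\le C\varepsilon^{-2}$.*

*Proof.* Enlarge $A$ so that $Z\subset B_{A-1}$. Let $D\ge1$ be an integer, to be chosen. Suppose that the $\ell$-neighbourhood of $Z$ has volume at least $\delta$, where $D\ell$ is sufficiently small in terms of $d$, $A$ and $\delta$.

Let $P$ be a complex polynomial of degree at most $D$, and put $t=\sup_Z|P|$. A point of the neighbourhood either satisfies $|P|\le t$, or lies within distance $\ell$ of the real zero set of $|P|^2-t^2$. By Wongkew's theorem, $\{|P|\le t\}\cap B_A$ has volume at least $\delta/2$. This is also true if $|P|^2-t^2$ vanishes identically.

Apply the Brudnyi–Ganzburg inequality to $|P|^2$, and then Bernstein's growth estimate for polynomials in each variable. This gives

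$$\sup_{z\in\mathbb C^d,\ |z|\le A}|P(z)|\le\Gamma^D\sup_Z|P|,\qquad\Gamma=\Gamma(d,A,\delta)\ge1.$$

By the Hahn–Banach and Riesz theorems, there are complex measures $\nu_i$ on $Z$ that agree with $\lambda_i$ on all polynomials of degree at most $D$ and satisfy $\|\nu_i\|\le\Gamma^De^{A/\varepsilon^2}$.

Let $H_D$ be the Taylor polynomial of $H$ at the origin, of total degree $D$. Apply Cauchy's estimate to $t\mapsto H(tz,tw)$ on the circle of radius $\tau=e\Gamma^2$. By (17),

$$|H-H_D|\le e^{C\tau^2/\varepsilon^2}\tau^{-D}\qquad\text{for }|z|,|w|\le A.$$

The kernel $H_D$ gives the same matrix for $(\nu_i)$ as for $(\lambda_i)$. Consequently

$$|Q(\nu_i,\nu_j)-Q(\lambda_i,\lambda_j)|\le2\Gamma^{2D}e^{2A/\varepsilon^2}e^{C\tau^2/\varepsilon^2}\tau^{-D}\le e^{C'/\varepsilon^2-D},\tag{18}$$

where $C'$ does not depend on $D$.

Choose $D=\lceil(C'+\log 4n)/\varepsilon^2\rceil$, and then $\ell=c\varepsilon^2$ with $c$ small enough for the condition on $D\ell$. The error in (18) is at most $1/(4n)$. Thus $(Q(\nu_i,\nu_j))$ is negative definite by diagonal dominance, contrary to Lemma D.1. This proves the first claim.

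Now let $d=1$, and suppose that $Z$ contains $D+1$ points. Let $\mathcal I$ denote Lagrange interpolation at these points, and define $\nu_i$ by $\int f\,d\nu_i=\int\mathcal If\,d\lambda_i$. For entire $f$, Hermite's remainder formula gives

$$\sup_{|z|\le A}|f-\mathcal If|\le\tfrac{10}9\big(\tfrac29\big)^{D+1}\sup_{|z|\le10A}|f|\le e^{-D}\sup_{|z|\le10A}|f|.$$

Applying this in each variable of $H$ again bounds $|Q(\nu_i,\nu_j)-Q(\lambda_i,\lambda_j)|$ by $e^{C'/\varepsilon^2-D}$. Lemma D.1 forces $D\le C\varepsilon^{-2}$. ∎

### D.4 Proofs of Theorem 2.3 and Corollary 2.4

*Proof of Theorem 2.3.* (i) A non-uniform measure on $\mathbb T^d$ satisfies the condition of Section D.2 for some $(k,\theta)$. A probability measure on $\mathbb R^d$ satisfies it for all large $R$. Apply Proposition D.3 with arbitrary $\delta$.

(ii) On the torus, choose $k\ne0$ with $\hat m^*(k)\ne0$, and put $\theta=|\hat m^*(k)|/2$. On $\mathbb R^d$, choose $R$ with $m^*(B_{R-1})\ge3/4$. There is $c_2>0$ such that $\mathcal W_1(m_\varepsilon,m^*)\le c_2$ implies the condition of Section D.2 with these parameters. If the distance exceeds $c_2$, there is nothing to prove.

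By absolute continuity, there is $\delta>0$ such that sets of volume less than $\delta$ have $m^*$-mass at most $1/4$. By Proposition D.3, a set of $m^*$-mass at least $1/2$ lies at distance at least $c\varepsilon^2$ from $\operatorname{supp}m_\varepsilon$, where we may take $c\le1$. Hence

$$\mathcal W_1(m_\varepsilon,m^*)\ge\int\operatorname{dist}(x,\operatorname{supp}m_\varepsilon)\,m^*(dx)\ge\frac{c\varepsilon^2}2.\qquad∎$$

*Proof of Corollary 2.4.* The distance bounds follow from Theorems 2.1(ii) and 2.3(ii). For small $\varepsilon$, the condition of Section D.2 then holds with fixed $(k,\theta)$. When $d=1$, Proposition D.3 gives at most $C\varepsilon^{-2}$ atoms. Conversely, a measure with $M$ atoms is at $\mathcal W_1$ distance at least $c/M$ from the bounded density $m^*$. The upper bound on the distance thus gives $M\ge c\varepsilon^{-2}$. ∎

## E DEGENERACY OF THE WEIGHTS

*Proof of Proposition 3.1.* For fixed $\varepsilon$, the kernel is smooth and bounded below. The map $m\mapsto a_\varepsilon(m,\cdot)\in C(\mathbb T^d)$ is therefore bounded, weakly continuous, and Lipschitz in total variation. In particular, the flow exists globally, and

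$$\frac d{dt}V^\sigma_\varepsilon(\mu_t)=-\int a_\varepsilon(\mu_t,\cdot)^2\,d\mu_t.$$

The right side is integrable over $[0,\infty)$ and Lipschitz in $t$, so it tends to zero. Every weak limit point $m$ of the flow thus satisfies $a_\varepsilon(m,\cdot)=0$ on $\operatorname{supp}m$.

The function $a_\varepsilon(m,\cdot)$ is real analytic. Suppose that it vanishes identically, and put $\rho=Km$. Then

$$\log\rho=\text{const}-U-K(m/\rho)$$

extends to an entire function. The real part of this extension is $\log|\rho(z)|\le C(1+|z|^2)$, so it is a polynomial by the Borel–Carathéodory inequality. Being periodic, it is constant. Then $m$ is uniform and $U$ is constant, a contradiction.

Every limit point therefore has a closed Lebesgue-null support. Suppose that $t_j\to\infty$ and $\mu_{t_j}\to m$. There are open neighbourhoods $O$ of $\operatorname{supp}m$ with $\pi(O)$ and $\mu_0(O)$ arbitrarily small, and each satisfies $\mu_{t_j}(O)\to1$. By Cauchy–Schwarz,

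$$\mu_{t_j}(O)^2\le\mu_0(O)\int w_{t_j}^2\,d\mu_0.$$

By compactness of $\mathcal P(\mathbb T^d)$, it follows that $\sup_O|\mu_t(O)-\pi(O)|\to1$ and $\|w_t\|_{L^2(\mu_0)}\to\infty$.

The particle weights are nonnegative and sum to $N$, so their empirical second moment is at most $N$. Hence

$$\mathcal W_2(\tilde\nu_t^N,\nu_t)\ge\|w_t\|_{L^2(\mu_0)}-\sqrt N\to\infty.\qquad∎$$
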